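# Approximate Counting in k-Exchange Systems Needs Exponentially Many Queries Already for k = 2

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-exchange systems of Feldman, Naor, Schwartz and Ward were designed for local search. For $k=2$, their definition says that any two solutions differ by alternating paths and cycles. Matchings and stable sets of claw-free graphs are examples. In both, the alternating paths also give log-concavity and polynomial-time approximate counting. We ask whether this holds for all 2-exchange systems.

It does not. Linear maximization over a 2-exchange system has a PTAS, but estimating the number of independent sets within a factor $2^{cn}$ requires $2^{cn}$ independence queries. Here $n$ is the size of the ground set and $c>0$ is a constant. The problem is NP-hard for explicitly given systems with circuits of size at most four. Moreover, up to scaling and an arbitrarily small error, every finite positive sequence occurs as the numbers of independent sets of consecutive sizes.

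We also determine how the query complexity depends on the rank $r$, up to constants in the exponent. For $k=2$ it lies between $2^{\Omega(r)}$ and $4^r\,\mathrm{poly}(n)$. For every $k\ge3$ it is $(n/r)^{\Theta(r)}$, once $r$ and $n/r$ exceed a constant.

## 1 Introduction

Exchange arguments are used both to optimize over a family of sets and to count its members. Matchings are the standard example. The symmetric difference of two matchings consists of alternating paths and cycles. Short pieces of these show that local search is nearly optimal. Switching a whole path shows that the number of matchings of size $j$ is log-concave in $j$. Unwinding the paths one at a time gives the fully polynomial randomized approximation scheme (FPRAS) of Jerrum and Sinclair [20].

Feldman, Naor, Schwartz and Ward [15] turned the first of these arguments into an axiom. In a *$k$-exchange system*, the conflicts between any two independent sets are accounted for by a bipartite graph of maximum degree $k$. This gives a hierarchy

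$$\text{strongly base orderable matroids}=1\text{-exchange}\subseteq2\text{-exchange}\subseteq3\text{-exchange}\subseteq\cdots.$$

The first level consists of matroids, so it has an FPRAS [3] and log-concavity [1]. The third level contains the stable sets of graphs of maximum degree three, where even approximate maximization is hard. At the second level the bipartite graph consists of paths and cycles, and linear maximization has a PTAS [15]. This level contains matchings, $b$-matchings, stable sets of claw-free graphs and intersections of two strongly base orderable matroids. Each of these four families has an FPRAS.

It is therefore natural to ask whether the 2-exchange axiom suffices for counting. To our knowledge, this question has not been considered before. We show that the answer is negative: *counting* in 2-exchange systems can simulate *optimization* over the stable sets of any bounded-degree graph.

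### 1.1 Our Results

We are given a $k$-exchange system $(\mathcal N,\mathcal I)$ with $n$ elements, and an upper bound $r$ on the size of an independent set. The goal is to estimate $|\mathcal I|$. Let $f_j$ be the number of independent sets of size $j$. Table 1 lists our results.

**Table 1.** The constants $c,C>0$ are absolute. Query lower bounds are unconditional and apply to randomized algorithms, for all sufficiently large $r$.

| Problem | $k$ | This paper | Previously known |
|---|---|---|---|
| Estimation within $1+\varepsilon$ | 2 | time $4^r\mathrm{poly}(n,1/\varepsilon)$ (Thm. 6) | FPRAS for $k=1$ [3] and for special cases |
| Estimation within $2^{cr}$, $n\ge r$ | 2 | at least $2^{cr}$ queries (Thm. 5) | none known to us |
| Estimation within $(n/r)^{cr}$, $n\ge Cr$ | $\ge3$ | at least $(n/r)^{cr}$ queries (Thm. 7) | exhaustive search uses at most $(\mathrm en/r)^r$ |
| Estimation within $2^{cn}$, circuits of size $\le4$ listed | 2 | NP-hard (Thm. 4) | FPRAS for circuits of size $\le2$ [13, 23] |
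| Largest value of $f_{j-1}f_{j+1}/f_j^2$ | 2 | at most $4^j$, and $2^{\Omega(j)}$ for infinitely many $j$ (Thm. 3) | at most 1 for matroids [1] and claw-free graphs [17] |

The negative results for $k=2$ have a common source. In a claw-free graph, switching an alternating path leaves the collection of paths unchanged, so the switch can be undone. In a 2-exchange system the new pair of sets may have different paths, so switching need not be injective. We exhibit a system on eight elements in which nine pairs are switched into eight.

Many copies of this gadget turn the ratio $8/9$ into a strong repulsion between the two ends of an edge. Choosing both ends remains feasible, so the exchange axiom is preserved. However, sets that do so become rare.

### 1.2 Related Work

Research on $k$-exchange systems has concentrated on maximization [15, 32]. Hajiaghayi and Mittal [16] give recent algorithms and oracle lower bounds for the related problems of $k$-matroid intersection and matroid $k$-parity. Covering the circuits in the union of two bases by the edges of a graph, which is how we phrase the axiom, was studied for matroids by Bérczi and Schwarcz [8].

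The closest work on counting concerns claw-free graphs. Hamidoune [17] proved log-concavity for them, and Chudnovsky and Seymour [12] proved real-rootedness. Matthews [23] gave an FPRAS. Dyer, Greenhill and Müller [13] extended it to graphs whose induced bipartite subgraphs have bounded pathwidth. Our results show that their theorem does not extend from graphs to set systems, even when the bipartite graphs have maximum degree two.

McQuillan's windability [24] is a sufficient condition for the Jerrum–Sinclair argument. Unlike the 2-exchange axiom, it requires the decomposition into paths to be preserved by switching. Huang, Lu and Zhang [18] applied it to $b$-matchings with $b\le7$. Rapid mixing for general $b$ is now known through Chen, Chen and Zhang [10] and Miao and Yin [25]. There is also an FPRAS for the common bases of two arbitrary matroids [11, 26].

We use several known ideas.

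- Amplifying weights until counting solves an optimization problem goes back to Jerrum, Valiant and Vazirani [21].
- Hiding a set behind an independence oracle is classical [19].
- Section 4.3 combines the label graph of [14] with expander codes [30, 31] having two different local rates [28]. The clustering of approximate codewords used there appears, for example, in [4]. The matroids used there are of the type studied in [6, 7].
- Our algorithm follows the argument of [20], allowing for the failure of injectivity.

**Organization.** Section 2 gives definitions and tools. Section 3 presents the gadget and the simulation theorem, and Section 4 applies them. Section 5 contains the algorithm for $k=2$, and Section 6 the lower bound for $k\ge3$.

## 2 Preliminaries

An *independence system* $(\mathcal N,\mathcal I)$ consists of a finite set and a nonempty family of its subsets that is closed under taking subsets. Its *bases* are the maximal independent sets, and its *circuits* are the minimal dependent sets. Its *rank* is the largest size of an independent set. A set is *stable* in a graph if it does not contain both ends of an edge.

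An algorithm *estimates $|\mathcal I|$ within a factor $\rho$* if its output lies in $[|\mathcal I|/\rho,\ \rho|\mathcal I|]$ with probability at least $2/3$. Unless stated otherwise, it accesses $\mathcal I$ by asking whether given sets are independent.

**Definition 1.** *A* witness *for $S,T\in\mathcal I$ is a bipartite graph with sides $S\setminus T$ and $T\setminus S$ such that every stable subset of $S\cup T$ is independent. The system is a* $k$-exchange system *if every pair of independent sets has a witness of maximum degree at most $k$.*

This is the definition of [15], whose sets $Y_e$ are the neighborhoods of the elements $e\in T\setminus S$. The 1-exchange systems are exactly the strongly base orderable matroids [15, Theorem 2]. They include all transversal matroids [9].

Given positive integer weights $w$, the *blow-up* of a system replaces each element $e$ by $w(e)$ copies. A set of copies is independent if it has at most one copy of each element and projects to an independent set. Thus an independent set $Z$ is the projection of exactly $\prod_{e\in Z}w(e)$ independent sets, all of size $|Z|$.

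**Lemma 1.**

1. *If $S\subseteq S'$ and $T\subseteq T'$, then the edges of a witness for $S',T'$ that lie inside $S\cup T$ form a witness for $S,T$.*
2. *If $\mathcal I=\{Z: Z\cap\mathcal N_i\in\mathcal I_i\text{ for all }i\}$, then the union of witnesses for the pairs $S\cap\mathcal N_i,\ T\cap\mathcal N_i$ is a witness for $S,T$.*
3. *For $k\ge1$, a blow-up of a $k$-exchange system is a $k$-exchange system.*

*Proof.* The first two parts follow directly from Definition 1. For the third, lift a witness for the projections of $S$ and $T$. Whenever $S$ and $T$ use different copies of one element, join these two copies. They are on no other edge. ∎

**Lemma 2.** *Let $\mathcal I_0$ be a fixed system and $\mathcal I$ a random system on the same ground set. Suppose each fixed set lies in $\mathcal I\triangle\mathcal I_0$ with probability at most $\varepsilon$. Then an algorithm that distinguishes $\mathcal I_0$ from every possible value of $\mathcal I$, with success probability $2/3$, needs at least $1/(3\varepsilon)$ queries.*

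*Proof.* Fix the random bits of an algorithm that makes at most $q$ queries. Its run on $\mathcal I$ differs from its run on $\mathcal I_0$ with probability at most $q\varepsilon$. Averaging over the bits gives $q\varepsilon\ge1/3$. ∎

The next statement combines the existence of bipartite Ramanujan multigraphs of all sizes with the expander mixing lemma.

**Theorem 1 (Marcus, Spielman and Srivastava [22]).** *For all $d\ge3$ and $t\ge1$, there is a $d$-regular bipartite multigraph with $t$ vertices on each side and the following property. If $P$ is a set of $pt$ left vertices and $Q$ is a set of $qt$ right vertices, then the number $e(P,Q)$ of edges between them satisfies*

$$\left|\frac{e(P,Q)}{dt}-pq\right|\le\frac2{\sqrt d}\sqrt{p(1-p)q(1-q)}.$$

## 3 Simulating Graphs by 2-Exchange Systems

### 3.1 The Gadget

**Definition 2.** *The* gadget *has four* ports *$a,b,a',b'$ and four* inner *elements $x_0,x_1,y_0,y_1$. A set is independent if it contains none of the following sets, where $i,j\in\{0,1\}$:*

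$$\{x_0,x_1\},\quad\{y_0,y_1\},\quad\{a,x_1,y_1\},\quad\{a',x_0,y_0\},\quad\{a,b,x_i,y_j\},\quad\{a',b',x_i,y_j\}.$$

The gadget has two kinds of bases. A *loose* base consists of all four ports and one inner element. A *tight* base consists of one of $a,b$, one of $a',b'$, and an *inner state* $\{x_i,y_j\}$. Port $a$ excludes the state $\{x_1,y_1\}$, and port $a'$ excludes the state $\{x_0,y_0\}$. The numbers of tight bases are therefore as follows.

| Ports | $b,b'$ | $a,b'$ | $b,a'$ | $a,a'$ |
|---|---|---|---|---|
| Tight bases | 4 | 3 | 3 | 2 |

The interaction that we exploit is $4\cdot2<3\cdot3$.

**Lemma 3.** *Any two independent sets of the gadget have a witness in which ports have degree at most 1 and inner elements have degree at most 2.*

*Proof.* By Lemma 1, we may assume that $S$ and $T$ are distinct bases.

*Both bases are loose.* Join their inner elements. Every stable subset of $S\cup T$ then lies in $S$ or in $T$.

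*$S$ is loose and $T$ is tight.* Let $z$ be the inner element of $S$, and let $p,q$ be the two ports in $S\setminus T$. If $T$ has inner state $\{z,t\}$, use the path $p,t,q$. Otherwise $T$ has an inner state $\{t,t'\}$ avoiding $z$, and we use the path $p,t,z,t',q$. In both cases, a stable subset of $S\cup T$ with two or more inner elements lies in $T$. A set with at most one inner element is always independent.

*Both bases are tight.* Start with an edge on each of the pairs $ab$, $a'b'$, $x_0x_1$, $y_0y_1$ on which $S$ and $T$ differ. Every forbidden subset of $S\cup T$ now contains an edge, except possibly $\{a,x_1,y_1\}$ and $\{a',x_0,y_0\}$.

If the two inner states are $\{x_0,y_1\}$ and $\{x_1,y_0\}$, add the edges $x_1y_1$ and $x_0y_0$. This gives the required witness, so assume otherwise.

Suppose that $\{a,x_1,y_1\}\subseteq S\cup T$. By our assumption one of the bases, say $T$, contains both $x_1$ and $y_1$. Then $b\in T$ and $a\in S$. Hence $z_0\in S$ for some letter $z\in\{x,y\}$. Replace the edge $ab$ by the edges $az_1$ and $z_0b$, which creates the path $a,z_1,z_0,b$. The set $\{a,x_1,y_1\}$ contains $az_1$, and every set $\{a,b,x_i,y_j\}$ contains one of the two new edges.

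If $\{a',x_0,y_0\}\subseteq S\cup T$, reroute $a'b'$ in the same way, with the subscripts 0 and 1 interchanged. If both reroutings are needed, the inner states are $\{x_0,y_0\}$ and $\{x_1,y_1\}$. We then use the letter $x$ for the first and $y$ for the second. In all cases the degree bounds hold. ∎

### 3.2 The Simulation Theorem

Let $H=(V,E)$ be a graph with $m$ vertices and maximum degree at most $\Delta$. Let $\mathcal M\subseteq2^V$ be a 1-exchange system. Choose positive integers $L$ and $\mu_u$, for $u\in V$. Write $E(X)$ for the set of edges inside $X\subseteq V$, and put

$$g=L|E|,\qquad\nu_u=\mu_u\left(\tfrac34\right)^{L\deg u},\qquad W(X)=\left(\tfrac89\right)^{L|E(X)|}\prod_{u\in X}\nu_u.$$

**Theorem 2.** *For every $\delta>0$, there are a 2-exchange system $(\mathcal N,\mathcal I)$ and a number $\Lambda>0$ such that*

$$\frac{f_j}{\Lambda}=\sum_{\substack{X\in\mathcal M\\|X|=j-4g}}W(X)+\varepsilon_j,\qquad\varepsilon_j\ge0,\qquad\sum_j\varepsilon_j\le\big((1+\delta)^m-1\big)\sum_{X\in\mathcal M}W(X).$$

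*Moreover, for a constant $C$ depending only on $\Delta$, $L$, $\delta$ and $\max_u\mu_u$:*

1. *$|\mathcal N|\le Cm$, and neither $\mathcal N$ nor $\Lambda$ depends on $\mathcal M$.*
2. *A query to $\mathcal I$ can be answered with one query to $\mathcal M$.*
3. *If $\mathcal M=2^V$, then all circuits have size at most 4, and each element is in at most $C$ circuits.*

*Proof.* We construct a weighted system and take its blow-up.

*Construction.* The ground set consists of $V$ and $L$ disjoint gadgets for each edge of $H$, so there are $g$ gadgets. In each gadget, assign the pair $(a,b)$ to one end of the edge and the pair $(a',b')$ to the other.

A vertex $u$ receives $\ell=L\deg u$ pairs. Rename them $(a_1,b_1),\dots,(a_\ell,b_\ell)$, and set $a_0=u$. The *wire* of $u$ is the sequence

$$a_0,\ b_1,\ a_1,\ b_2,\ a_2,\ \dots,\ b_\ell,\ a_\ell.$$

Its *links* are the pairs $\{a_{i-1},b_i\}$. There are $2g$ links in total. Declare $Z$ independent if $Z\cap V\in\mathcal M$, the part of $Z$ in each gadget is independent, and $Z$ contains no link.

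Take the union of witnesses for these constraints. An element of $V$ gets at most one edge from $\mathcal M$ and one from a link. By Lemma 3, a port gets at most one edge from its gadget and one from a link, and an inner element gets at most two edges. By Lemma 1, this system and all its blow-ups are 2-exchange systems.

*Weights.* Let $\kappa=2^{6L\Delta+1}\max_u\mu_u$ and $\lambda=\lceil(\kappa/\delta)^2\rceil$. Put $h(e)=3$ for an inner element $e$. For any other element, let $h(e)$ be the total number of links and gadgets containing it. Give each $e\notin V$ weight $\lambda^{h(e)}$, and each $u\in V$ weight $\mu_u\lambda^{h(u)}$. Let $(\mathcal N,\mathcal I)$ be the blow-up, and let $\Lambda=(4\lambda^{10})^g$. Properties 1–3 are immediate.

Let $Z$ be independent in the weighted system. Its weight is the product of the weights of its elements, and $f_j$ is the total weight of such sets of size $j$. Call a link *tight* if $Z$ meets it. Call a gadget *tight* if $Z$ induces a tight base in it.

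The sum $\sum_{e\in Z}h(e)$ splits into contributions of links and gadgets. A link contributes 1 if it is tight, and 0 otherwise. A gadget contributes its number of chosen ports plus three times its number of chosen inner elements. This is 8 if it is tight, and at most 7 otherwise. Hence

$$\sum_{e\in Z}h(e)\le10g-\#\{\text{links and gadgets that are not tight}\},\tag{1}$$

with equality if all are tight.

*Main term.* Call $u$ *clean* if all links and gadgets on its wire are tight. Then $Z$ contains exactly one of any two consecutive elements of the wire. So it contains precisely the $a_i$ if $u\in Z$, and precisely the $b_i$ if $u\notin Z$.

Consider the sets $Z$ for which all vertices are clean and $Z\cap V=X$, where $X\in\mathcal M$. Their ports are determined by $X$. Each gadget of an edge $uv$ can take any of $4-|X\cap\{u,v\}|$ inner states. These sets have size $4g+|X|$, and their total weight is

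$$\lambda^{10g}\prod_{u\in X}\mu_u\prod_{uv\in E}\big(4-|X\cap\{u,v\}|\big)^L=\Lambda W(X).\tag{2}$$

The equality uses $3=4\cdot\frac34$ and $2=4\cdot(\frac34)^2\cdot\frac89$.

*Error term.* For any other $Z$, let $D\ne\emptyset$ be the set of vertices that are not clean, and let $X=(Z\cap V)\setminus D$. Then $X\in\mathcal M$. A link or gadget meets at most two wires. By (1), the weight of $Z$ is therefore at most

$$\lambda^{10g-|D|/2}\,\big(\max_u\mu_u\big)^{|D|}\prod_{u\in X}\mu_u.$$

We count the sets $Z$ with given $X$ and $D$. The clean wires are determined. A gadget between two clean vertices $u,v$ has $4-|X\cap\{u,v\}|$ possible inner states. The remaining elements are those on the wires of $D$ and the inner elements of the gadgets meeting these wires. There are at most $(6L\Delta+1)|D|$ of them.

Every factor in the product over edges in (2) is at least 1. So the sets with given $X$ and $D$ have total weight at most

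$$\Lambda W(X)\,(\kappa/\sqrt\lambda)^{|D|}\le\Lambda W(X)\,\delta^{|D|}.$$

Summing over $X\in\mathcal M$ and nonempty $D\subseteq V$ completes the proof. ∎

We will choose $\mu_u$ by naming a *target* $\theta_u\ge1$ and setting $\mu_u=\lceil\theta_u(4/3)^{L\deg u}\rceil$. This ensures

$$\theta_u\le\nu_u\le\theta_u+(3/4)^{L\deg u}\le2\theta_u.\tag{3}$$

Let $\alpha(H,\mathcal M)$ be the largest size of a member of $\mathcal M$ that is stable in $H$.

**Corollary 1.** *For all $\Delta$ and $\gamma>0$, the parameters of Theorem 2 can be chosen so that $C$ depends only on $\Delta$ and $\gamma$, and the following holds. For any given integer $\tau$, an estimate of $|\mathcal I|$ within a factor $2^m$ distinguishes $\alpha(H,\mathcal M)\le\tau$ from $\alpha(H,\mathcal M)\ge\tau+\gamma m$.*

*Proof.* Let all targets equal $\theta=2^{\lceil6/\gamma\rceil}$. Choose $L$ with $(8/9)^L\le1/\theta$, and let $\delta=1$. Write $\alpha=\alpha(H,\mathcal M)$.

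Deleting one end of each edge inside $X\in\mathcal M$ shows that $|X|-|E(X)|\le\alpha$. By (3), $W(X)\le2^m\theta^\alpha$. On the other hand, an optimal stable set has $W(X)\ge\theta^\alpha$. Theorem 2 gives

$$\Lambda\theta^\alpha\le|\mathcal I|\le8^m\Lambda\theta^\alpha.$$

The estimate is thus at most $16^m\Lambda\theta^\tau$ in the first case, and at least $32^m\Lambda\theta^\tau$ in the second. ∎

## 4 Applications

### 4.1 Failure of Log-Concavity

For $k=3$, no function of $j$ bounds $f_{j-1}f_{j+1}/f_j^2$. Indeed, take the stable sets of $K_{1,3}$ and blow up the center $\lambda$ times. Then $(f_1,f_2,f_3)=(\lambda+3,3,1)$. For $k=2$ there is a bound, but it is necessarily exponential.

**Theorem 3.**

1. *Every 2-exchange system satisfies $f_{j-1}f_{j+1}\le4^jf_j^2$ for all $j\ge1$.*
2. *For every $L\ge1$, some 2-exchange system satisfies $f_{j-1}f_{j+1}\ge\frac1{625}\left(\frac98\right)^Lf_j^2>0$ at $j=12L+2$.*
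3. *For all positive reals $s_1,\dots,s_p$ and $\varepsilon$, there are a 2-exchange system, an index $j$ and a number $\Lambda'>0$ with $|f_{j+i}/\Lambda'-s_i|\le\varepsilon$ for $i=1,\dots,p$.*

*Proof.* For part 1, let $S,T$ be independent sets of sizes $j-1$ and $j+1$. Their witness consists of paths and even cycles. So some component $K$ has exactly one more element in $T$ than in $S$. The sets $S\triangle K$ and $T\triangle K$ are independent and have size $j$. They determine $S\cap T$ and $S\cup T$, which leaves at most $2^{|S\triangle T|}\le4^j$ possibilities for $(S,T)$.

For part 2, apply Theorem 2 with $H=K_{1,3}$ and $\mathcal M=2^V$, so that $4g=12L$. Use target $(9/8)^L$ at the center and target 1 at the leaves. By (3), the sum of $W(X)$ is at least $(9/8)^L$ over singletons, at least 1 over triples, and at most $3\cdot4+3\cdot4=24$ over pairs. Choose $\delta$ so small that $\sum_j\varepsilon_j\le1$.

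For part 3, we use the graphs of Alavi, Malde, Schwenk and Erdős [2]. Let $H_i$ consist of $i$ disjoint cliques of size $n_i=\lceil(s_iQ)^{1/i}\rceil$. Let $H$ be the complete join of $H_1,\dots,H_p$. As $Q\to\infty$, the number of stable sets of size $i$ in $H$ is

$$\sum_{l=i}^p\binom li n_l^{\,i}=s_iQ+o(Q).$$

Fix a large $Q$, so that in particular $H$ has no isolated vertex. Take $\mathcal M=2^V$ and all targets equal to 1. As $L\to\infty$, (3) shows that $W(X)$ tends to 1 for stable $X$ and to 0 otherwise. Choose $L$ large and then $\delta$ small, and put $j=4g$ and $\Lambda'=Q\Lambda$. ∎

In particular, the sequence $(f_j)$ of a 2-exchange system can have arbitrarily many local maxima.

### 4.2 Systems with Small Circuits

A system whose circuits all have size two is a 2-exchange system exactly when the circuits form a claw-free graph. Such systems have an FPRAS [13, 23].

**Theorem 4.** *There are constants $c,C>0$ for which the following is NP-hard. Given the list of circuits of a 2-exchange system on $n$ elements, in which all circuits have size at most 4 and each element is in at most $C$ circuits, approximate $|\mathcal I|$ within a factor $2^{cn}$.*

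*Proof.* By [5, 27], there are constants $\Delta$ and $\gamma>0$ for which the following is NP-hard. Given an integer $\tau$ and an $m$-vertex graph of maximum degree at most $\Delta$, distinguish stability number at most $\tau$ from stability number at least $\tau+\gamma m$.

Apply Corollary 1 with $\mathcal M=2^V$. Its parameters are bounded by constants, so $\Lambda$ and the list of circuits can be computed in polynomial time. Since $n\le Cm$, we may take $c=1/C$. ∎

### 4.3 An Exponential Query Lower Bound

We now construct a bounded-degree graph $H$ for which approximating $\alpha(H,\mathcal M)$ takes exponentially many queries to $\mathcal M$. The large stable sets of $H$ will form exponentially many well-separated clusters. The matroid will exclude either all clusters or all but one.

Fix the constants $\eta=1/32$, $\xi=\eta^3/16$ and $d=\xi^{-2}$, and let $\mathbb F$ be the field with $d$ elements. Let $t$ be a multiple of 5, and take the multigraph of Theorem 1.

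To each vertex attach a Reed–Solomon code over $\mathbb F$ whose $d$ coordinates are the incident edges. At left vertices the dimension is $2\eta d$, so the distance exceeds $(1-2\eta)d$. At right vertices the dimension is $(1-\eta)d$, so the distance exceeds $\eta d$.

A *label* is a vertex together with a word of its code. The graph $H$ has the labels as its vertices. Two labels are adjacent if they belong to the same vertex or disagree on a common edge. Then $H$ has bounded degree and $m=C_0t$ vertices, for a constant $C_0$.

For a set $X$ of labels, let $R(X)$ be the set of its labels at right vertices. Call a stable set *large* if it has at least $(2-\xi)t$ elements.

**Lemma 4.** *If $X$ and $Y$ are large stable sets, then $|R(X)\cap R(Y)|$ is either at least $(1-\eta/2)t$ or at most $t/10$. Moreover, there are stable sets $X_1,\dots,X_{2^t}$ of size $2t$ with $|R(X_i)\cap R(X_j)|\le t/10$ for $i\ne j$.*

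*Proof.* Let $P$ and $Q$ be the sets of left and right vertices, respectively, at which $X$ and $Y$ have no common label. Write $|P|=pt$ and $|Q|=qt$, so that $|R(X)\cap R(Y)|=(1-q)t$.

At most $2\xi t$ vertices lack a label in $X$ or in $Y$. Every other vertex of $P\cup Q$ carries two distinct codewords. An edge on which these differ cannot lead to a vertex with a common label. Therefore

$$\frac{e(P,Q)}{dt}\ge\eta(q-2\xi)\qquad\text{and}\qquad\frac{e(P,Q)}{dt}\ge(1-2\eta)(p-2\xi).$$

Suppose that $q>\eta/2$. Since $e(P,Q)\le d|P|$, the first inequality gives $p\ge\eta^2/4$. The second inequality and Theorem 1 give $(1-2\eta)p-2\xi\le pq+2\xi$. Hence

$$q\ge1-2\eta-4\xi/p\ge1-3\eta>9/10.$$

This proves the first statement.

The stable sets of size $2t$ correspond to the vectors in $\mathbb F^{dt}$ that induce a codeword at every vertex. These vectors form a linear space of dimension at least $dt-(1-2\eta)dt-\eta dt=\eta dt$. Each is determined by its right labels. So at most $2^td^{\eta dt/2}$ of them differ from a given one at no more than $\eta t/2$ right vertices.

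We can thus greedily select $d^{\eta dt/2}/2^t\ge2^t$ vectors that pairwise differ at more than $\eta t/2$ right vertices. The first statement then bounds their intersections by $t/10$. ∎

Extend $\{R(X_1),\dots,R(X_{2^t})\}$ to a maximal family $\mathcal C$ of sets of the form $R(X)$, with $X$ large and stable, whose pairwise intersections have size at most $t/10$. For $\mathcal C'\subseteq\mathcal C$, define

$$\mathcal M(\mathcal C')=\{X:\ |R(X)|\le t,\ \text{ and }\ |X\cap B|\le4t/5\text{ for all }B\in\mathcal C'\}.$$

**Lemma 5.** *Every $\mathcal M(\mathcal C')$ is a 1-exchange system.*

*Proof.* Let $S,T\in\mathcal M(\mathcal C')$ and $U=R(S\cup T)$, so that $|U|\le2t$. Only the members of $\mathcal C'$ that meet $U$ in more than $4t/5$ elements constrain the subsets of $S\cup T$. Three such members would cover more than $12t/5-3t/10>2t$ elements of $U$. So there are at most two. Call them $B$ and $B'$, using empty sets if there are fewer.

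Consider the family consisting of $t/5$ copies of $U\setminus B$, $t/5$ copies of $U\setminus B'$, and $3t/5$ copies of $U$. A nonempty subset of $U$ meets $3t/5$, $4t/5$ or $t$ of these sets, according to whether it lies in both, exactly one or neither of $B,B'$. Also $|B\cap B'|\le t/10$. By Hall's theorem, $Z\subseteq U$ is a partial transversal exactly when

$$|Z|\le t,\qquad|Z\cap B|\le4t/5,\qquad|Z\cap B'|\le4t/5.$$

The restriction of $\mathcal M(\mathcal C')$ to $U$ is thus a transversal matroid. So $R(S),R(T)$ have a witness of maximum degree at most 1. Left labels are unconstrained, so the same edges form a witness for $S,T$. ∎

We can now prove the main lower bound.

**Theorem 5.** *There is a constant $c>0$ such that the following holds for all sufficiently large $r$ and all $n\ge r$. Any randomized algorithm that estimates $|\mathcal I|$ within a factor $2^{cr}$, on all 2-exchange systems with $n$ elements and rank at most $r$, needs at least $2^{cr}$ independence queries. In particular, this holds for $r=n$.*

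*Proof.* Let $\mathcal M_0=\mathcal M(\mathcal C)$, and let $\mathcal M_i=\mathcal M(\mathcal C\setminus\{R(X_i)\})$ for $1\le i\le2^t$.

By the maximality of $\mathcal C$, every large stable set meets some member of $\mathcal C$ in more than $t/10$ elements. By Lemma 4, this intersection has at least $(1-\eta/2)t>4t/5$ elements. Hence $\alpha(H,\mathcal M_0)<(2-\xi)t$. On the other hand, $X_i\in\mathcal M_i$, so $\alpha(H,\mathcal M_i)=2t$.

We have $\mathcal M_0\subseteq\mathcal M_i$. A set in $\mathcal M_i\setminus\mathcal M_0$ violates the constraint of $R(X_i)$, so it lies in no other $\mathcal M_j$. Apply Lemma 2 with a uniformly random $i$. Distinguishing $\mathcal M_0$ from the systems $\mathcal M_i$ needs at least $2^t/3$ queries.

Now apply Corollary 1 with $\gamma=\xi/C_0$ and $\tau=\alpha(H,\mathcal M_0)$. We obtain 2-exchange systems on a common ground set of at most $CC_0t$ elements. Estimating their sizes within a factor $2^t\le2^m$ needs at least $2^t/3$ queries.

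Let $t$ be the largest multiple of 5 with $CC_0t\le r$. Pad the ground set to size $n$ with elements that are in no independent set. ∎

## 5 A Random Walk Algorithm for k = 2

The exponential dependence on $r$ in Theorem 5 is matched by the usual single-element walk.

> **Algorithm 1:** WALK$((\mathcal N,\mathcal I),q)$
> 1. $Z\leftarrow\emptyset$.
> 2. Repeat $q$ times: choose $e\in\mathcal N$ uniformly. If $Z\triangle\{e\}\in\mathcal I$, set $Z\leftarrow Z\triangle\{e\}$ with probability $1/2$.
> 3. Output $Z$.

The walk is lazy, symmetric and irreducible, so it converges to the uniform distribution $\pi$ on $\mathcal I$.

We use the canonical path bound [29]. Suppose each ordered pair of states $(S,T)$ is assigned a path of at most $\ell$ transitions. Suppose also that, for every transition $(Z,Z')$, the pairs routed through it satisfy $\sum\pi(S)\pi(T)\le\rho\,\pi(Z)P(Z,Z')$, where $P$ is the transition matrix. Then the spectral gap is at least $1/(\ell\rho)$.

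**Lemma 6.** *On a 2-exchange system of rank at most $r$, the walk has inverse spectral gap at most $4rn(n+1)^3\,4^r$.*

*Proof.* For each pair $S,T$, fix a witness of maximum degree at most 2. Transform $S$ into $T$ one component at a time. An isolated element of $S$ is simply deleted. In any other component, take the elements of $T$ in their order along the path or cycle. For each, delete its remaining neighbors one at a time and then insert it. All intermediate sets are stable, hence independent, and there are at most $2r$ steps.

Let $Z$ be a set on this path. Let $\bar Z$ consist of $S\cap T$, the elements already deleted, and the elements still to be inserted. Then $Z\cap\bar Z=S\cap T$ and $Z\cup\bar Z=S\cup T$.

An edge inside $\bar Z$ belongs to the component being processed. Its end in $T$ is either the next element to be inserted, the one after it, or the last one of the component. So there is a set $F\subseteq\bar Z$ of at most three elements with $\bar Z\setminus F\in\mathcal I$.

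Given $Z$, the sets $F$ and $\bar Z\setminus F$ determine $S\cap T$ and $S\cup T$. This leaves at most $4^r$ choices for $(S,T)$. Hence at most $(n+1)^34^r|\mathcal I|$ paths pass through $Z$. Each move has probability $1/(2n)$, so we may take $\rho=2n(n+1)^34^r$ and $\ell=2r$. ∎

**Theorem 6.** *Given $0<\varepsilon<1$, an integer $r$, and oracle access to a 2-exchange system of rank at most $r$, one can estimate $|\mathcal I|$ within a factor $1+\varepsilon$ in time $4^r\,\mathrm{poly}(n,1/\varepsilon)$.*

*Proof.* We have $|\mathcal I|\le2^n$. By Lemma 6, Algorithm 1 is within total variation distance $\delta$ of uniform after $4^r\mathrm{poly}(n)\log(2/\delta)$ steps.

We now use the standard reduction from counting to sampling [21]. Let $\mathcal I_i$ be the restriction of $\mathcal I$ to the first $i$ elements. It is again a 2-exchange system of rank at most $r$. The ratio $|\mathcal I_{i-1}|/|\mathcal I_i|$ is the probability that a uniform member of $\mathcal I_i$ avoids element $i$, and it is at least $1/2$.

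Thus $\mathrm{poly}(n,1/\varepsilon)$ samples estimate all $n$ ratios within a factor $1+\varepsilon/(2n)$, with probability at least $2/3$. The product of the ratios is $1/|\mathcal I|$. ∎

## 6 A Lower Bound for k ≥ 3

Testing all sets of size at most $r$ takes at most $(\mathrm en/r)^r$ queries. We show that for $k\ge3$ and large $n/r$, only the constant in the exponent can be improved.

Put $K=66$. Let $\Gamma(A)$ denote the set of neighbors of $A$ in a graph.

**Lemma 7.** *For all integers $J\ge0$ and $\sigma\ge1$, there is a bipartite graph of maximum degree at most 3, with sides of sizes $J$ and $J+\sigma$, such that every subset $A$ of the first side satisfies*

$$|\Gamma(A)|\ge|A|+\min\{\sigma,\ |A|/K\}.$$

*Proof.* We build a digraph on $J$ ordinary vertices and $\sigma$ sinks, with all in-degrees and out-degrees at most 2. For a set $A$ of ordinary vertices, let $\partial A$ be the set of its out-neighbors outside $A$. We will ensure that $|\partial A|\ge\min\{\sigma,|A|/K\}$.

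This suffices. Take the ordinary vertices as the first side and a copy of all vertices as the second. Join each ordinary vertex to its own copy and to the copies of its out-neighbors. Then $|\Gamma(A)|=|A|+|\partial A|$.

If $J\le K\sigma$, arrange the ordinary vertices in at most $\sigma$ directed paths of at most $K$ vertices, and let each path lead to its own sink. Every path that meets $A$ contributes a different vertex to $\partial A$. So $|\partial A|\ge|A|/K$.

If $J>K\sigma$, let $t=\lfloor J/17\rfloor\ge2\sigma$. Arrange the ordinary vertices in $t$ directed cycles, each with between 17 and 33 vertices. Take the multigraph of Theorem 1 with $d=16$, and identify each of its sides with the set of cycles. For every edge $(i,j)$, add an arc from cycle $i$ to cycle $j$. Give each sink arcs from two cycles, using $2\sigma$ distinct cycles in total.

Each cycle sends at most 17 added arcs and receives 16. We can therefore place the arcs so that each ordinary vertex sends at most one and receives at most one.

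Given $A$, let $F$ be the set of cycles contained in $A$. Let $U$ be the set of cycles disjoint from $A\cup\partial A$, and let $B$ be the set of remaining cycles. Every cycle in $B$ contains a vertex of $\partial A$. No arc goes from $F$ to $U$, so Theorem 1 gives

$$4|F||U|\le(t-|F|)(t-|U|)=(|U|+|B|)(|F|+|B|).$$

It follows that $|B|\ge\min\{|F|,|U|\}$.

- If $|B|\ge|F|$, then $|A|\le33(|F|+|B|)\le K|\partial A|$.
- If $|B|\ge|U|$, note that a sink outside $\partial A$ has both of its cycles in $U\cup B$. There are at most $(|U|+|B|)/2\le|B|$ such sinks. Since $\partial A$ also contains at least $|B|$ ordinary vertices, $|\partial A|\ge\sigma$. ∎

For a positive integer $h$, put $s=2Kh$ and $\psi(j)=\max\{0,\ h-j/K\}$. For $P\subseteq\mathcal N$, define

$$\mathcal I_P=\{Z\subseteq\mathcal N:\ |Z|\le s+\psi(|Z\setminus P|)\}.$$

Since $\psi$ is nonincreasing, this is an independence system. Its rank is at most $s+h$.

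**Lemma 8.** *$\mathcal I_P$ is a 3-exchange system.*

*Proof.* Let $S,T\in\mathcal I_P$. By symmetry, assume that $|S\setminus P|\ge|T\setminus P|$. Match $(T\setminus S)\setminus P$ into $(S\setminus T)\setminus P$. Every stable $Z\subseteq S\cup T$ then has $|Z\setminus P|\le|S\setminus P|$. So such a set is independent whenever $|Z|\le|S|$.

If $|T|\le|S|$, extend the matching to cover $T\setminus S$. Every stable $Z\subseteq S\cup T$ then has $|Z|\le|S|$, and we are done.

Otherwise, let $\sigma=|T|-|S|>0$. Also match $(S\setminus T)\cap P$ into $(T\setminus S)\cap P$. Let $S^*\subseteq S\setminus T$ and $T^*\subseteq T\setminus S$ be the sets of unmatched elements. Then $T^*\subseteq P$ and $|T^*|=|S^*|+\sigma$. Add the graph of Lemma 7 between $S^*$ and $T^*$.

For a stable $Z\subseteq S\cup T$ and $A=Z\cap S^*$, we have

$$|Z|\le|T|-\min\{\sigma,\ |A|/K\},\qquad|Z\setminus P|\le|T\setminus P|+|A|.$$

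If the minimum is $\sigma$, then $|Z|\le|S|$. Otherwise

$$|Z|\le s+\psi(|T\setminus P|)-|A|/K\le s+\psi(|Z\setminus P|).$$

In both cases $Z$ is independent. ∎

**Theorem 7.** *There are constants $c,C>0$ such that the following holds for all $k\ge3$, $r\ge C$ and $n\ge Cr$. Any randomized algorithm that estimates $|\mathcal I|$ within a factor $(n/r)^{cr}$, on all $k$-exchange systems with $n$ elements and rank at most $r$, needs at least $(n/r)^{cr}$ independence queries.*

*Proof.* Let $h=\lfloor r/(2K+1)\rfloor$ and $r'=s+h\le r$. Put $\rho=n/r'$ and $\beta=1/(4K+2)$, so that $\beta r'=h/2$. Let $\mathcal I_0$ be the uniform matroid of rank $s$. Let $P$ be a uniformly random set of size $p=\lceil n\rho^{-\beta}\rceil\le2n\rho^{-\beta}$. Then

$$|\mathcal I_0|\le(\mathrm en/s)^s\le(3\rho)^s,\qquad|\mathcal I_P|\ge\binom p{r'}\ge\rho^{(1-\beta)r'}=\rho^{s+h/2}.$$

We have $\mathcal I_0\subseteq\mathcal I_P$. A set $Z\in\mathcal I_P\setminus\mathcal I_0$ satisfies $s<|Z|\le r'$ and $|Z\setminus P|<Kh$, and therefore $|Z\cap P|>Kh$. For a fixed $Z$, this has probability at most

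$$2^{r'}(p/n)^{Kh}\le4^{r'}\rho^{-h/5},$$

because $\beta K>1/5$.

Now $r'=O(h)$ and $\rho\ge n/r\ge C$. For large $C$, this probability is at most $\rho^{-h/6}/3$, and $|\mathcal I_P|/|\mathcal I_0|>\rho^{h/3}$. An estimate within a factor $\rho^{h/6}$ thus distinguishes $\mathcal I_0$ from $\mathcal I_P$. By Lemma 2, it needs at least $\rho^{h/6}$ queries. Since $h=\Omega(r)$, the theorem follows. ∎

## 7 Open Questions

Approximate counting in 2-exchange systems is polynomial for circuits of size at most two and NP-hard for circuits of size at most four. We do not know what happens for size three. It would also be interesting to find the best base of the exponential in Theorems 3 and 6, where our bounds are far apart. Finally, Theorem 5 rules out a factor $2^{cr}$ in polynomial time. Is a factor $2^{O(r)}$ attainable in polynomial time for every 2-exchange system? By Theorem 7, it is not for $k\ge3$.
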